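# Retrieval and Abstention Past the Training Length: A Log-M Horizon for Exchangeable Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is trained and tested on short contexts and then asked to retrieve, or to abstain, on long ones. Schedules such as tempering come with guarantees, but these assume that the long background is already understood. We ask how far any guarantee can reach when the background is known only through data: $M$ contexts of length $n$, each holding independent keys from its own unknown distribution. For models that make $H\le n$ reads of separately encoded keys, adaptively or not, the worst-case horizon at any fixed accuracy is, up to constant factors,

$$N_*=n\,\max\Big\{1,\ \frac{\min(\log M,\,n)}{H}\Big\}.$$

Inside it, long-context performance is close to a signed combination of short-context performances. The weights are explicit, and they also define a training objective. Outside it, two sources can produce nearly identical data while one model succeeds on the first and fails on the second. There is also a pair of retrieve-or-abstain tasks, each nearly solvable with $H+1$ reads, on one of which any learner of any architecture errs with probability at least $1/6$. The prediction horizon is the same for one layer of $H$ softmax heads with a Lipschitz readout. For a single head and $\log M=o(n)$, we find the exact limiting minimax error at lengths proportional to $n\log M$.

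## 1 Introduction

A head that retrieves must prefer the matching key to every other key. A head that abstains must prefer its null, the option that returns nothing, to all of them. Both comparisons become harder as keys are added. Bruce (2026) showed that a softmax head with a shared null keeps both abilities only if its range of scores grows like $\log N$. He also showed that tempering every score suffices when the null and the match clear all background scores by fixed margins.

The second result has a premise about keys that training has never met. In that paper's experiments no trained head was certified by it, and with heavy-tailed keys tempering failed. Its forecasts of the failure length used a known background distribution. This leaves open the question behind the schedules: given only short contexts, up to what length can one predict whether a model will work, or train one that does?

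We answer it for exchangeable contexts, in which every document draws its keys independently from its own distribution. Three quantities set the answer: the training length $n$, the number $M$ of contexts, and the number $H$ of reads that the model makes. The attainable extension factor is of order $(\log M)/H$, or of order one if that is smaller. It stops growing at order $n/H$, however much data is added. Between these limits, doubling either the extension or the number of reads doubles the order of $\log M$.

The positive half rests on one structural fact. The expected performance of a model with $H$ reads is an analytic function of the context length, with a growth bound that depends only on $H$. The negative half hides a bit in the frequencies of $H$ kinds of rare keys. Short contexts reveal almost nothing about the bit, while $H$ heads recover it from a long one.

**Contributions.** All results are proved, and all concern exchangeable contexts.

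- **Signed mixtures of lengths** (Section 4). *For every source and every model with $H$ reads of separately encoded keys.* An explicit formula carries performance from lengths at most $n$ to length $N$, with a uniform error bound.
- **The prediction horizon** (Section 5.1). *Worst case, tight up to constants in $n$, $M$ and $H\le n$.* The upper bound uses only black-box tests. The lower bound holds even when the model and every key are visible.
- **The training horizon** (Section 5.2). *Attained for finite classes of such models, with $\log$ of the class size small compared with $\sqrt M$; a worst-case limit for all learners.* Beyond the horizon, even the level of a single null cannot always be learned.
- **The exact error for one head** (Section 6). *In the limit $M\to\infty$ with $\log M=o(n)$.* The minimax error converges to the distance between a Gaussian and a space of band-limited functions.

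**What is not new.** For one read, prediction is a form of the unseen-species problem, whose logarithmic horizon is known (Orlitsky et al., 2016; Valiant & Valiant, 2016). Its ceiling $n^2$ reflects the approximation of $x^N$ by polynomials of degree of order $\sqrt N$ (Newman & Rivlin, 1976). To our knowledge, the extrapolation of arbitrary adaptive reads, the tight factor $1/H$, the training bounds and the exact limiting error are new.

## 2 Related work

**Scaling logits with length.** Softmax with bounded scores disperses as the context grows (Veličković et al., 2025), and logarithmic rescaling counteracts this (Chiang & Cholak, 2022; Nakanishi, 2025). Bruce (2026) extends the analysis to abstention. These results concern the scores a head needs. Ours concern what data can establish, and they allow arbitrary scores.

**Length generalization.** One line of theory asks which training length pins down a target function in a given class (Huang et al., 2025; Chen et al., 2025; Izzo et al., 2025). We instead count samples from an unknown source, and our prediction bound holds even when the model is known. Empirically, short-context metrics can be poor guides to long-context performance (Bertsch et al., 2026).

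**Extrapolating a sample.** The prediction of unseen species goes back to Good & Toulmin (1956) and Efron & Thisted (1976). Wu & Yang (2019) develop moment-matching lower bounds for the related problem of support size. Polyanskiy & Wu (2019) use complex analysis and Laguerre polynomials to find the species rate up to logarithmic factors. Such factors leave the error at the horizon itself undetermined. Zheng et al. (2018) express accuracy among many classes as a moment, and Brown & Grabovsky (2024) study the extrapolation of completely monotone functions. With several reads, performance need not be monotone in the length at all.

**Tools.** Expanding over the few sample points that determine an outcome is a standard device (Clarkson & Shor, 1989; Campi & Garatti, 2008). So is recovery by Blaschke products (Osipenko, 1976). Our lower bound combines interpolation at squares, as in Špalek (2008), with secret sharing (Shamir, 1979; Massey, 1993). Bogdanov et al. (2016) relate secret sharing to polynomial approximation.

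## 3 The setting: exchangeable contexts and models that read

A *source* draws a pair $(q,P)$. Here $q$ holds the query, the correct answer and any planted keys, such as a match. The distribution $P$ belongs to the document. Given $(q,P)$, the background keys $x_1,x_2,\dots$ are independent with law $P$. A key includes its value. A context of length $m$ is $(q,x_1,\dots,x_m)$, and the *data* are $M$ independent contexts of length $n$. Logarithms are natural and all maps are measurable.

A *reader with $H$ reads* works in $H$ rounds. In each round it chooses a finite null score and a function that scores a single key. Both may depend on $q$ and on the results of earlier rounds. It then receives the highest-scoring option among the background keys, the planted keys and the null. Every option carries an independent random tag, which scores may use and which breaks ties. The *payoff* is any function of $q$ and the results, with values in $[0,1]$.

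Write $V(m)$ for the expected payoff at length $m$. The reader is held fixed as $m$ varies. If it follows a length schedule, we freeze the schedule at the target length $N$.

The computation between reads is unrestricted, so the definition covers multi-hop lookup. A top-$k$ head is $k$ reads, each giving earlier winners the score $-\infty$. Softmax heads enter as follows.

**Proposition 1 (Softmax heads).** *The mean null weight and the mean match weight of a softmax head are expected payoffs of one read. Now take a layer of $H$ softmax heads with values in the unit ball. Suppose its payoff is $\Lambda$-Lipschitz in the head outputs for the distance $(H^{-1}\sum_h\|o_h-o_h'\|^2)^{1/2}$. Then its expected payoff is within $\varepsilon$, at every length, of that of a reader with $H\lceil\Lambda^2/\varepsilon^2\rceil$ reads.*

*Proof.* After independent standard Gumbel noise is added to each score, the winner has the softmax distribution. This gives the first claim. For the second, replace each head's output by the mean of $\lceil\Lambda^2/\varepsilon^2\rceil$ values sampled in this way. Each output then has mean squared error at most $\varepsilon^2/\Lambda^2$. □

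## 4 Signed mixtures: performance is analytic in the length

**Theorem 2 (Continuation in the length).** *For every source and every reader with $H$ reads, there is an analytic function $F$ on $\operatorname{Re}z>0$ such that $F(m-H)=V(m)$ for all integers $m>H$ and*

$$|F(z)|\le\Big(\frac{|z|}{\operatorname{Re}z}\Big)^{H}.$$

*Proof.* For $0\le b\le H$, run the reader on $(q,x_1,\dots,x_b)$. Let $f_b$ be its payoff, and let $I_b$ indicate that each of these $b$ keys is returned at least once. Let $p_b$ be the conditional probability that a fresh background key would beat the winner of at least one round, under that round's scores.

Fix $b$ indices in a context of length $m$. They are exactly the background indices returned if and only if two conditions hold: the run on those keys alone returns all of them, and no other key beats a winner of that run. Both directions follow by induction over the rounds, and in that case the two runs coincide. Summing over the sets of indices gives

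$$V(m)=\sum_{b=0}^H\binom mb\,\mathbb E\big[f_bI_b(1-p_b)^{m-b}\big].\tag{1}$$

Define $F(z)$ by the right side at $m=z+H$, with $0^{m-b}=0$. Each expectation is analytic and bounded by one.

Let $U$ be the same function for the payoff $1$. Then $(U(z)-1)/(z+1)^H$ is bounded on the half-plane and vanishes at every positive integer. These zeros violate the Blaschke condition, because $\sum_j1/j=\infty$. Hence $U\equiv1$.

For $0\le i\le H$ we have $|m-i|/(\operatorname{Re}m-i)\le|z|/\operatorname{Re}z$. Taking absolute values in (1) therefore gives $|F(z)|\le(|z|/\operatorname{Re}z)^H\,U(\operatorname{Re}z)$. □

The bound involves neither the scores nor the dimension of the keys. One interpolation formula therefore serves every reader.

**Theorem 3 (Signed mixture).** *Let $H<n<N$ and $1\le k\le n-H$. Put $a=\lfloor(n-H)/k\rfloor$, and for $i=1,\dots,k$ put*

$$m_i=H+ia,\qquad w_i=1-\frac{ia}{N-H},\qquad 
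\alpha_i=(1-w_i)^H(1-w_i^2)\prod_{j\ne i}\frac{w_j(1-w_iw_j)}{w_j-w_i}.$$

*Then $m_i\le n$ and $\sum_i|\alpha_i|\le6^k$. For every source and every reader with $H$ reads,*

$$\Big|V(N)-\sum_{i=1}^k\alpha_iV(m_i)\Big|\le2^H\exp\Big(-\frac{k(n-H)}{4N}\Big).\tag{2}$$

*Proof.* On the unit disc let $\Phi(w)=(1-w)^HF\big((N-H)(1-w)\big)$. There $|1-w|^2\le2\operatorname{Re}(1-w)$, so Theorem 2 gives $|\Phi|\le2^H$. Also $\Phi(0)=V(N)$ and $\Phi(w_i)=(1-w_i)^HV(m_i)$.

Let $B(w)=\prod_i(w-w_i)/(1-w_iw)$. For $\max_iw_i<s<1$, the residue theorem gives

$$\frac{B(0)}{2\pi\mathrm i}\oint_{|w|=s}\frac{\Phi(w)}{wB(w)}\,dw=\Phi(0)+\sum_i\frac{B(0)\Phi(w_i)}{w_iB'(w_i)}=V(N)-\sum_i\alpha_iV(m_i).$$

As $s\uparrow1$, $|B|\to1$ uniformly on the contour. The error is thus at most

$$2^H\prod_iw_i\le2^He^{-ak(k+1)/(2N)},$$

and $ak\ge(n-H)/2$ gives (2). Finally, $1-w_iw_j\le(i+j)a/(N-H)$, so

$$|\alpha_i|\le\prod_{j\ne i}\frac{i+j}{|i-j|}=\frac12\binom ki\binom{k+i}i\le\binom ki2^{k+i}.$$

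These bounds sum to at most $6^k$. □

Each added length reduces the bias by a factor $e^{-\Omega(n/N)}$ and multiplies the bound on the sampling noise by six. Cancelling the factor $2^H$ takes of order $HN/n$ lengths, and hence $\log M$ of order $HN/n$. The next section shows that this cost cannot be avoided.

## 5 The log-M law

### 5.1 Prediction

Recall that $N_*=N_*(n,M,H)=n\max\{1,\min(\log M,n)/H\}$.

**Theorem 4 (Prediction horizon).** *For every $0<\varepsilon<1/4$ there are $c,C,M_0>0$, depending only on $\varepsilon$, such that the following hold for $M\ge M_0$.*

*(a) If $N\le\max(n,cN_*)$, one predictor satisfies $\mathbb E|\widehat V-V(N)|\le\varepsilon$ for every source and every reader with $H$ reads. It uses only the reader's payoffs on truncations of the $M$ contexts.*

*(b) If $H\le n$ and $N\ge CN_*$, there are a reader with $H$ nonadaptive reads and two sources whose data are within total variation $1/M$, such that $V(N)\le\varepsilon$ for one and $V(N)\ge1-\varepsilon$ for the other. If $\log M\ge n$, the two laws of the data are identical. The same conclusions hold for a layer of $H$ softmax heads with scores in $\{0,2\log N\}$ and a $\sqrt{10}$-Lipschitz payoff.*

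By Proposition 1, part (a) applies to softmax layers through their sampled versions, with $c$ depending also on $\Lambda$. Their horizon is therefore of order $N_*$ for each fixed $\Lambda\ge\sqrt{10}$.

In the construction for (b), each head looks for its own kind of rare key. Two distributions of that key's frequency share their first $d\asymp N_*/n$ moments. Under one, the key is usually absent at length $N$; under the other, it is usually present. A code ties the $H$ choices together, so that no tenth of them reveals which source is in use. A short context is then informative only if it has of order $Hd$ slots that could hold a rare key, which happens with probability $e^{-\Omega(Hd)}$. Appendix A has the details.

When the reads far outnumber $\log M$, even a small extension is out of reach.

**Proposition 5 (Many reads).** *Let $H\le n$, $0<\delta\le1$ and $N\ge(1+\delta)n$, and put $\eta=e^{-\delta^2H/32}$. There are a reader with $H$ reads and two sources whose data are within total variation $M\eta$, with $V(N)=0$ for one and $V(N)\ge1-2\eta$ for the other.*

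### 5.2 Training

A learner might try to avoid Theorem 4 by choosing a model that is easy to certify. The next result rules this out.

In a *retrieve-or-abstain task*, one key is planted at a uniformly random position. With probability $1/2$ it is a match, and otherwise it is an ordinary key. A rule sees the keys and must point to the match, or abstain if there is none. A *learner* is any procedure that turns the data, correct answers included, into a rule for length $N$.

**Theorem 6 (Training horizon).** *The constants of Theorem 4 can be chosen so that the following also hold.*

*(a) Let $N\le\max(n,cN_*)$, and let $\mathcal R$ be a finite class of readers with $H$ reads. For every source, the reader that maximizes $\widehat V$ has expected payoff at length $N$ within*

$$\varepsilon+2M^{-1/4}\sqrt{2\log(2|\mathcal R|)}$$

*of the best in $\mathcal R$.*

*(b) Let $H\le n$ and $N\ge CN_*$. There are two retrieve-or-abstain tasks with three properties:*

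- *At length $n$, one fixed read errs with probability at most $\varepsilon$ on both.*
- *At length $N$, each has a reader with $H+1$ reads that errs with probability at most $\varepsilon$.*
- *Every learner errs at length $N$ with probability at least $1/6$ on one of them.*

Part (b) places no restriction on architecture, computation or length schedule. The horizon also appears in the simplest case, where the scores are given and only the null remains to be set.

**Proposition 7 (Setting one null).** *There are absolute constants $C,M_0$ with the following property. For $M\ge M_0$ and $N\ge CN_*(n,M,1)$, there are two retrieve-or-abstain tasks whose keys take just two scores, with the match always at the higher one. On one of them, any given learner has expected accuracy at length $N$ at least $1/20$ below that of a single read with the best null.*

In both tasks, choosing a highest-scoring key is the best way to retrieve at every length. What the data fail to determine is when to abstain.

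## 6 One head: the exact error

Consider one softmax head with a null. A source now supplies the scores directly, and the predictor sees all of them. Let $R(n,M,N)$ be the minimax expected absolute error, over all such sources, in predicting the mean null weight at length $N$. With $J_0$ the Bessel function, define

$$\mathcal A(t)=\inf_\mu\ \sup_{x\ge0}\Big|e^{-x}-\int_{[0,1/t]}J_0(2\sqrt{vx})\,\mu(dv)\Big|,$$

where $\mu$ ranges over finite signed measures.

To interpret this quantity, write $x=|\xi|^2$ with $\xi\in\mathbb R^2$. Then $J_0(2\sqrt{vx})$ is the average of the plane waves with frequency of modulus $2\sqrt v$. So $\mathcal A(t)$ measures how well frequencies up to $2/\sqrt t$ can reproduce the Gaussian $e^{-|\xi|^2}$.

**Theorem 8 (Exact limit).** *Suppose that $M\to\infty$, $\log M=o(n)$ and $N/(n\log M)\to t\in(0,\infty)$. Then*

$$R(n,M,N)\longrightarrow\mathcal A(t).$$

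*The same limit holds for the mean match weight. The function $\mathcal A$ is continuous, and $0<\mathcal A(t)\le\min(1/2,e^{-1/t})$.*

The proof shows that short contexts act as a low-pass filter. Let $p$ be the probability that a background key beats the null, which varies between contexts. The data determine the radial Fourier transform of the law of $\sqrt p$ up to frequency about $2\sqrt{n\log M}$, and in the worst case no further.

## 7 Recommendations and limits

**Report the horizon with the forecast.** A forecast far beyond $N_*$ needs information other than exchangeability and the number of reads. That information may be a known background law, a bound on all scores, or especially favourable observed data. For example, if every document shares one key distribution, independent of the query, short contexts can be concatenated into long ones.

**Allow negative weights on lengths.** Theorem 3 weights the short lengths with alternating signs, and some negative weight is necessary. One read realizes both $V(m)=1$ and $V(m)=(1-1/N)^m$. When $N\gg n$, every nonnegative mixture that is accurate for the first gives nearly the same answer for the second, whose true value is about $1/e$.

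**Limits.** The upper bounds require exchangeable backgrounds and keys that are scored separately. They do not cover scores that depend on position, or keys rewritten by earlier self-attention. The lower bounds carry over to any larger class of sources or models, but they use constructed sources and do not show that natural text is equally hard. The constants in Theorems 4 and 6 are far from optimal, and we obtain the exact limit only for one head. We report no experiments.

## A Proofs

Throughout, $\ell=\min(\log M,n)$. In Theorems 4 and 6 we take $M_0=(2/\varepsilon)^4$.

### A.1 Inside the horizon (Section 5)

*Proof of Theorems 4(a) and 6(a).* If $N\le n$, let $\widehat V$ be the average payoff on the contexts truncated to length $N$.

Otherwise, with $c\le1/8$, we have $n<N\le cn\ell/H$. Hence $H\le c\ell\le n/2$ and $\ell\ge8$. Apply Theorem 3 with $k=\lfloor\ell/8\rfloor\ge\ell/16$. For each context, form $\sum_i\alpha_if^{(i)}$, where $f^{(i)}$ is the payoff on its truncation to length $m_i$. Let $\widehat V$ be the average of these $M$ sums. By (2), its bias is at most

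$$2^H\exp\Big(-\frac{\ell n}{128N}\Big)\le2^He^{-H/(128c)}\le\frac\varepsilon2,$$

once $c$ is small enough in terms of $\varepsilon$.

In both cases $\widehat V$ averages independent terms bounded by $M^{1/4}$, since $6^k\le M^{1/4}$. Its standard deviation is at most $M^{-1/4}\le\varepsilon/2$, which proves 4(a). By Hoeffding's maximal inequality,

$$\mathbb E\max_{\mathcal R}|\widehat V-\mathbb E\widehat V|\le M^{-1/4}\sqrt{2\log(2|\mathcal R|)}.$$

The maximizer of $\widehat V$ loses at most twice the largest estimation error, which proves 6(a). □

### A.2 Hiding a bit in rare keys

**Lemma 9 (Frequencies).** *Let $0<\gamma<1/3$, let $d\ge1$ be an integer, and put $y_*=\gamma/(4d^2)$. There are distributions $\pi_0,\pi_1$ on $[0,1]$ with equal moments up to order $d$, such that $\pi_0(\{0\})\ge1-\gamma$ and $\pi_1(\{y_*\})\ge1-\gamma$.*

*Proof.* Use the $d+1$ nodes $y_*$ and $y_j=j^2/d^2$ for $1\le j\le d$. Let $\lambda_*$ and $\lambda_j$ be the values at zero of their Lagrange polynomials. The signed measure

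$$\delta_0-\lambda_*\delta_{y_*}-\sum_j\lambda_j\delta_{y_j}$$

annihilates all polynomials of degree at most $d$. Direct computation gives $\lambda_*=\prod_jj^2/(j^2-\gamma/4)\ge1$ and

$$|\lambda_j|=\frac{\gamma/4}{j^2-\gamma/4}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{4\gamma}{7j^2}.$$

So $\sum_j|\lambda_j|\le\gamma$. The positive and negative parts of the measure have a common mass, which is at most $1+\gamma$. Normalize them to obtain $\pi_0$ and $\pi_1$. □

**Lemma 10 (Code).** *For every $H\ge1$ there are a linear code $\mathcal C\subset\mathbb F_2^H$ and a nonzero linear map $\sigma:\mathcal C\to\mathbb F_2$ with two properties. Distinct codewords differ in more than $H/10$ coordinates. For a uniform codeword $\mathbf c$, any set of at most $H/10$ coordinates is independent of $\sigma(\mathbf c)$.*

*Proof.* Let $r=\lfloor H/10\rfloor$, and let $Q$ be the size of a Hamming ball of radius $r$. The binary entropy of $1/10$ is below $1/2$, so $Q^2<2^H$.

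Take a maximal linear code of distance greater than $r$. By maximality its balls of radius $r$ cover the space. Hence $|\mathcal C|\ge2^H/Q$ and $|\mathcal C^\perp|\le Q$. Some vector $\mathbf u$ is therefore at distance greater than $r$ from $\mathcal C^\perp$. Put $\sigma(\mathbf c)=\langle\mathbf u,\mathbf c\rangle$. On $\mathcal C$, this functional lies outside the span of any $r$ coordinate functionals, which gives the independence. □

**The construction.** Fix $0<\gamma<1/3$ and $H\le n$. Put

$$A=\frac8\gamma\log\frac1\gamma,\qquad d=\Big\lceil\frac{20N_*}n\Big\rceil,\qquad\rho_0=\frac{AHd^2}N,$$

and assume $N\ge4000AN_*$. We have $d\le21N_*/n$ and $HN_*/n=\max(H,\ell)\le n$. It follows that

$$\rho_0\le1,\qquad 2n\rho_0\le\frac{Hd}{10e^2},\qquad\frac{Hd}{10}\ge2\ell.\tag{3}$$

Let $\rho\le\rho_0$. A document with hidden bit $b$ draws a uniform codeword $\mathbf c$ subject to $\sigma(\mathbf c)=b$. It then draws independent numbers $y_h\sim\pi_{c_h}$ for $h=1,\dots,H$. Each key is independently *eligible* with probability $\rho$. An eligible key picks a uniform $h$ and becomes a *marker* of type $h$ with probability $y_h$. All other keys are identical *fillers*.

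**Lemma 11 (Hidden when short, visible when long).**

*(i) The laws of $2n$ keys under $b=0$ and $b=1$ are within total variation $M^{-2}$. They are equal if $\ell=n$.*

*(ii) Let $\rho=\rho_0$. For each $h$, the indicator that $N$ keys include a marker of type $h$ equals $c_h$ with probability at least $1-2\gamma$. This remains true if each key is independently erased with probability at most $1/2$.*

*Proof.* (i) Condition on the set of eligible positions, whose law does not depend on $b$. Suppose that it has at most $Hd/10$ elements. Given $y$, the probability of any sequence of keys is then a polynomial in $y$ of degree at most $Hd/10$.

In each monomial, fewer than $H/10$ exponents exceed $d$. By Lemma 9, the expectation of the monomial given $\mathbf c$ depends only on those coordinates of $\mathbf c$. By Lemma 10, its expectation is the same for both values of $b$.

The total variation is thus at most $\mathbb P(\operatorname{Bin}(2n,\rho)>Hd/10)$. By (3), this is zero if $\ell=n$. Otherwise, the Chernoff bound $\mathbb P(X\ge x)\le(e\,\mathbb EX/x)^x$ makes it at most $e^{-Hd/10}\le M^{-2}$.

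(ii) If $c_h=0$, then $y_h=0$ with probability at least $1-\gamma$. If $c_h=1$, then $y_h=y_*$ with probability at least $1-\gamma$. In the latter case, no marker of type $h$ appears and survives with probability at most $e^{-N\rho_0y_*/(2H)}=\gamma$. □

### A.3 Outside the horizon (Section 5)

For Theorems 4(b) and 6(b), take $\gamma=\varepsilon^2/40$, $C=4000A$ and $\rho=\rho_0$.

*Proof of Theorem 4(b).* In source $b$, every document has hidden bit $b$. Lemma 11(i) gives the claims about the data.

Read $h$ returns a marker of type $h$ if there is one, and the null otherwise. Let $o\in\{0,1\}^H$ record the results. Use the payoff

$$f(o)=\min\big\{1,\sqrt{10}\,\operatorname{dist}(o,\ker\sigma)\big\},$$

with the distance of Proposition 1. This function is $\sqrt{10}$-Lipschitz, and by Lemma 10 it equals $\sigma$ on $\mathcal C$. Lemma 11(ii) gives $\mathbb E|f(o)-b|\le\sqrt{20\gamma}=\varepsilon/\sqrt2$.

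For the softmax layer, head $h$ gives markers of type $h$ the score $2\log N$ and the value $1$. Every other option has score and value $0$. Each output is within $2/N$ of $o_h$. This changes the payoff by at most $2\sqrt{10}/N<\varepsilon/4$. □

*Proof of Theorem 6(b).* In task $w\in\{0,1\}$, each document draws a fair hidden bit $b$, generates keys as above, and sets $\chi=b\oplus w$. Introduce *candidate* keys of two colours. A match is a candidate of colour $\chi$. Each background key is independently replaced, with probability $1/N$, by a *decoy*: a candidate of colour $1-\chi$. When there is no match, the planted key is one more key from the construction, and it is never replaced.

At length $n$, return a candidate if there is one and abstain otherwise. This errs with probability at most $n/N\le\varepsilon$.

At length $N$, use the $H$ reads above and decode to the nearest codeword. This recovers $b$ unless at least $H/20$ bits are wrong. By Lemma 11(ii) and Markov's inequality, that has probability at most $40\gamma\le\varepsilon$. One more read then looks for a candidate of colour $b\oplus w$.

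Now consider any learner. The colours $\chi$ are fair in both tasks. Given the colours, changing $w$ only flips the hidden bits. By Lemma 11(i), the labelled data of the two tasks are within total variation $1/M$. Draw $w$ uniformly. At a cost of $1/M$ in the error, we may treat the data as independent of $w$. The learned rule is then independent of the test document, in which $b$ and $\chi$ are independent.

Compare two events at test time:

- There is a match and no decoy. This has probability $\frac12(1-1/N)^N$.
- There is no match and exactly one decoy. This has probability $\frac12(1-1/N)^{N-1}$.

Conditional on either event, the rule sees the same distribution. There is one candidate, with uniform position and an independent uniform colour, and there are $N$ keys from the construction. The correct answers differ. The error averaged over $w$ is therefore at least $\frac12(1-1/N)^N-1/M>1/6$. □

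*Proof of Proposition 7.* Use the construction with $H=1$, $\gamma=10^{-4}$ and $\rho=2/(Ny_*)\le\rho_0$. In task $b$, all documents have hidden bit $b$. Markers are now decoys identical to the match, and a planted key that is not a match is a filler. The data of the two tasks are within total variation $1/M$.

Except with probability $\gamma$, the decoy rate is $0$ in task 0 and $p=2/N$ in task 1. We first analyse these two exact rates. Let $r$ be the probability that a rule returns the high-scoring key when there is exactly one, at a uniform position.

At rate $0$, a low null is always correct, and the rule loses at least $(1-r)/2$.

At rate $p$, a high null always abstains and has accuracy $1/2$. Given $k\ge1$ high-scoring keys, the odds of "no match" against "this particular key is the match" are $(N+1-k)p/(1-p)$. They are at least one for $k\le N/2$, and $k>N/2$ has probability $O(1/N)$. So, up to $O(1/N)$, the rule gains nothing over abstaining when $k\ne1$. When $k=1$ it loses at least

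$$\frac r2\big(Np(1-p)^{N-1}-(1-p)^N\big)=\frac{r}{2e^2}+O(1/N).$$

For every $r$, the larger of $(1-r)/2$ and $r/(2e^2)$ is at least $1/(2e^2+2)>0.059$. The learner's mean value of $r$ differs between the tasks by at most $1/M$. Passing to the true rates changes each loss by at most $2\gamma$. For large $C$ and $M_0$, one loss is still at least $1/20$. □

*Proof of Proposition 5.* In source $b$, each document draws a uniform polynomial $g$ of degree below $H$ over a finite field $\mathbb F$, subject to $g(0)=b$. With probability $H/(n(1+\delta/2))$, a key is a marker $(\zeta,g(\zeta))$ with $\zeta$ uniform and nonzero. Otherwise it is a filler.

Fewer than $H$ evaluations reveal nothing about $b$. By the Chernoff bound, $n$ keys contain at least $H$ markers with probability at most $e^{-\delta^2H/18}\le\eta$. Likewise, $N$ keys contain fewer than $H$ markers with probability at most $\eta$.

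The reader collects markers with distinct $\zeta$, one per read. Its payoff is $1$ if it obtains $H$ of them and they interpolate to $g(0)=1$, and $0$ otherwise. Choose $\mathbb F$ so large that $H$ markers contain a repeated $\zeta$ with probability at most $\eta$. □

### A.4 The exact limit (Section 6)

The Laguerre polynomials $L_k$ are orthonormal for $e^{-u}du$ on $[0,\infty)$. For $u,\theta\ge0$ they satisfy (Szegő, 1975, (5.1.16) and (7.21.3))

$$\sum_{k\ge0}e^{-\theta}\frac{\theta^k}{k!}L_k(u)=J_0(2\sqrt{u\theta}),\qquad|L_k(u)|\le e^{u/2}.\tag{4}$$

*Proof of Theorem 8.*

**Properties of $\mathcal A$.** Since $\sup_{x\ge0}|e^{-\kappa x}-e^{-x}|\le|\log\kappa|$, rescaling $x$ gives $|\mathcal A(t/\kappa)-\mathcal A(t)|\le|\log\kappa|$. Thus $\mathcal A$ is continuous. The constant approximation $1/2$ gives $\mathcal A\le1/2$. Truncating the identity $e^{-x}=\int_0^\infty e^{-v}J_0(2\sqrt{vx})\,dv$ gives $\mathcal A(t)\le e^{-1/t}$.

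For positivity, take a nonzero radial Schwartz function on $\mathbb R^2$ whose Fourier transform is nonnegative and vanishes on the disc of radius $2/\sqrt t$. It annihilates every approximant but has positive integral against the Gaussian. Hence $\mathcal A(t)>0$.

**Upper bound.** Fix $t'>t$, and fix a measure $\mu$ that attains $\mathcal A(t')$ to within $\eta$. Choose $\delta>0$ with $(1-\delta)t'>t$, and put $n'=(1-\delta)n$.

Add Gumbel noise to all scores. Let $p$ be the probability that a noisy background score beats the noisy null, given $(q,P)$ and the null's noise. The mean null weight is $\mathbb E(1-p)^N=\mathbb Ee^{-Np}+o(1)$, uniformly over sources.

For each context draw $J\sim\operatorname{Poisson}(n')$. Suppose for now that $J$ keys are available, and let $K$ of them beat the null. Given $p$, the count $K$ is Poisson with mean $n'p$. Put

$$Y=\int L_K(vN/n')\,\mu(dv).$$

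By (4), $\mathbb E[Y\mid p]=\int J_0(2\sqrt{vNp})\,\mu(dv)$, which is within $\mathcal A(t')+\eta$ of $e^{-Np}$. Also by (4),

$$|Y|\le\|\mu\|\,e^{N/(2n't')}=o(\sqrt M).$$

So the average of $Y$ over the contexts has variance $o(1)$.

Now set $Y=0$ whenever $J>n$. This event has probability $e^{-\Omega(n)}$. Since $\log M=o(n)$, the mean changes by $o(1)$. Letting $\eta\downarrow0$ and $t'\downarrow t$ gives $\limsup R\le\mathcal A(t)$.

For the match weight, count the keys that beat the noisy match, and multiply $Y$ by the indicator that the noisy match beats the noisy null.

**Lower bound: the measure.** Fix $t'<t''<t$ and $0<\eta<1$. Apply the Hahn–Banach theorem in $C_0[0,\infty)$. It gives a signed measure $\nu$ of total variation norm at most one, with $\int e^{-x}d\nu\ge\mathcal A(t')$, that annihilates $J_0(2\sqrt{vx})$ for $0<v\le1/t'$. By dominated convergence it does so for $v=0$ as well.

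View $\nu$ as a rotation-invariant measure on the plane through $x=|\xi|^2$. Its Fourier transform vanishes on the disc of radius $2/\sqrt{t'}$. Take a radial Schwartz function $\psi$ with $0\le\psi\le\psi(0)=1$ and compactly supported Fourier transform. Multiply $\nu$ by $\psi(s\xi)$, which convolves its Fourier transform with a kernel supported in a disc of radius $O(s)$. For small $s$, the new measure, still called $\nu$, has norm at most one, has finite absolute moments of all orders, and satisfies

$$\int e^{-x}d\nu\ge\mathcal A(t')-\eta,\qquad\int J_0(2\sqrt{vx})\,d\nu=0\quad(0\le v\le1/t'').\tag{5}$$

Its total mass is zero. Thus $2\nu$ is a difference $\pi_+-\pi_-$ of probability measures, obtained by padding twice its positive and negative parts with equal atoms at zero.

**Lower bound: the sources.** Choose $\delta>0$ so that, eventually, $U:=N/(nt'')\ge(1+2\delta)\log M$. Put $K_0=M^\delta$.

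In source $\pm$, a document draws $x$ from $\pi_\pm$ with probability $1-\eta$. Otherwise it draws $x$ so that $nx/N$ is exponential with mean $K_0$. Each key scores $2\log N$ with probability $1-e^{-x/N}$, and scores $-2\log N$ otherwise. The null scores zero. Given $x$, the mean null weight at length $N$ is $e^{-x}+O(1/N)$. The two targets therefore differ by at least $2(1-\eta)(\mathcal A(t')-\eta)-o(1)$.

A short context can be simulated from one count $K\sim\operatorname{Poisson}(nx/N)$. Throw $K$ balls uniformly into $n$ positions, and give the high score to the occupied ones. It is thus enough to compare the laws $P_\pm$ of $K$.

Their difference is $2(1-\eta)\Delta_k$, where $\Delta_k$ is the integral against $\nu$ of the Poisson probability of $k$. By (4),

$$\sum_k\Delta_kL_k(u)=\int J_0\big(2\sqrt{unx/N}\big)\,d\nu(x).$$

The right side is bounded by one, and by (5) it vanishes for $u\le U$. Orthonormality gives $\sum_k\Delta_k^2\le e^{-U}\le M^{-1-2\delta}$.

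On the exponential component $K$ is geometric, so $P_\pm(k)\ge\eta/(e(1+K_0))$ for $k\le K_0$. Therefore

$$\sum_k\Big(\sqrt{P_+(k)}-\sqrt{P_-(k)}\Big)^2\le\frac{4e(1+K_0)}{\eta}M^{-1-2\delta}+2\sum_{k>K_0}|\Delta_k|=o(1/M).$$

The last sum decays faster than any power of $K_0$, because $|\nu|$ has all moments and eventually $n/N\le1$. By tensorization of the Hellinger distance, the laws of the $M$ contexts are within total variation $o(1)$.

Under one of the two sources, every predictor then has expected error at least half the gap between the targets, less $o(1)$. Letting $\eta\downarrow0$ and $t'\uparrow t$ gives $\liminf R\ge\mathcal A(t)$. For the match weight, use the same sources with the match at score zero and the null at $-2\log N$. □
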